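\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Tr}{Trace}

\title{\bf Matrix Functions for Stationary Time Series in One Pass via Multiscale Random Downsampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

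\begin{document}
\maketitle

\begin{abstract}
Principal component projection, whitening, shrinkage and regularized inversion all apply a function $f$ of a covariance matrix to a vector. When the data are dependent, can be read only once, and have a sample covariance too large to store, few of these tasks come with guarantees. We show that \emph{every} continuous $f$ can be applied in one pass, with memory linear in the dimension and with no mixing assumption. Up to logarithmic factors the error is $\omega_f(\eps)$, where $\omega_f$ is the modulus of continuity and $\eps$ measures the fluctuation of the observed stream. For stationary series whose sample covariance converges at rate $n^{-\alpha}$ with $\alpha\le 1/2$, this is the minimax rate for each individual $f$, even among estimators with unlimited memory. The same method reduces dimension with memory independent of the number of principal components, and estimates the whole spectrum. The key tool is a random downsampling schedule that keeps half of the data blocks. Under it, smooth stable recursions obey on any fixed data sequence the error bound that one expects for independent samples.
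\end{abstract}

\section{Introduction}

A large part of multivariate statistics comes down to evaluating
\begin{align}\label{target}
y^*=f(\Sigma)v,
\end{align}
where $\Sigma\in\RR^{m\times m}$ is a covariance matrix, $v$ is a given vector, and the scalar function $f$ acts on the eigenvalues of $\Sigma$. A step function projects $v$ onto the principal components. The choice $f(x)=(x+\mu)^{-1}$ solves the linear systems of ridge regression and discriminant analysis, and $f(x)=(x+\mu)^{-1/2}$ whitens. Given samples $z_1,\dots,z_n$, the batch estimator substitutes $\hat\Sigma_n=\frac1n\sum_k z_kz_k^\top$ into \eqref{target}. Up to a logarithmic factor its error is at most $\omega_f(\norm{\hat\Sigma_n-\Sigma})\norm{v}$ \citep{ap10}, where
$$\omega_f(\delta)=\sup_{|x-x'|\le\delta}|f(x)-f(x')|.$$
This bound does not depend on how the samples were generated. Its price is $m^2$ words of memory, or repeated access to the data.

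Streaming algorithms keep only a few vectors, and their theory has been built one problem at a time. For independent samples, Oja's algorithm finds leading eigenvectors at nearly the batch rate \citep{jain16,al17a,hnw21,gkty26}. \citet{cywz18} took up time series. They run Oja's algorithm on equally spaced samples, and obtain an asymptotic rate for geometrically ergodic Markov chains. They ask for nonasymptotic results, and for a way to weaken geometric ergodicity.

This paper studies the general question behind theirs: can one pass in linear memory match the batch bound for every $f$, without assuming that the series mixes? Two obstacles stand in the way:

\noindent$\bullet$ Resolving the spectrum at scale $\eps$ takes a polynomial of degree $K\approx\norm{\Sigma}/\eps$, and hence $K$ consecutive matrix-vector products. Each product sees only $n/K$ samples, so its error is far larger than $\eps$. These errors have to cancel;

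\noindent$\bullet$ Without mixing, skipping samples does not make the next one unbiased. The errors do cancel in plain sums, but a polynomial recurrence oscillates at every frequency and can resonate with the data.

We overcome both by placing the randomness in the downsampling schedule. The schedule inserts a random gap at every dyadic time scale. This creates a martingale indexed by the nodes of a binary tree, and nothing about the law of the data is used. We prove that any smooth and stable recursion run on the selected blocks stays close to its noise-free trajectory (Theorem \ref{track}). Applied to the Chebyshev recurrence, this gives our main result (Theorem \ref{main}): with $O(m+\log n)$ words of memory and probability $1-\nu$,
$$\norm{y-f(\Sigma)v}\le C\log^5\Big(\frac{mn}{\nu}\Big)\,\omega_f(\eps)\norm{v}.$$
Here $\eps$ is a fluctuation level of the stream, which the algorithm does not need to know. For short memory, long memory and heavy tails alike, $\eps$ decays at the batch rate up to a logarithm (Lemma \ref{stationary}). We give a matching lower bound for each $f$ (Corollary \ref{minimax}), and consequences for dimensionality reduction and spectrum estimation.

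Several earlier works are close to ours. \citet{ks23} give a sharp nonasymptotic rate for Oja's algorithm without downsampling, for one eigenvector and a reversible Markov chain. Stochastic gradient methods for convex problems have been analyzed under mixing or other conditions on the law of a sample given the past \citep{duchi12,szz26}. \citet{px24} allow arbitrary streams and find the top eigenvector when it is strongly dominant. They also show that high accuracy on arbitrary streams needs quadratic memory. Principal components can be projected onto without being computed \citep{fmms16,al17b}, by methods that revisit the data many times. Chebyshev recurrences with inexact or independently sampled products are analyzed by \citet{bkm22} and \citet{bt24}. We know of no earlier one-pass bound in terms of $\omega_f$, even for independent samples.

We also borrow several ideas. Random sampling times were proposed against aliasing by \citet{ss60}, and \citet{ko98} use a random dyadic change of time to control Fourier sums. Our induction over dyadic intervals follows the theory of Young and rough differential equations \citep{young36,davie08}. We split $f$ into frequency bands as \citet{ap10} do.

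\noindent{\bf Notations:} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_\infty$ for the supremum norm on $[-1,1]$. The Chebyshev polynomials are $\sT_k(\cos u)=\cos ku$ and $\sU_k(\cos u)=\sin((k+1)u)/\sin u$. An interval of indices $(a,b]$ consists of integers. The letters $C$ and $c$ denote positive absolute constants that may change between lines. Throughout, $n\ge16$, $\nu\in(0,1/2)$ and $L=\log(mn/\nu)$. We often use $\omega_f(\lambda\delta)\le\lceil\lambda\rceil\omega_f(\delta)$.

\section{Bias Control by Multiscale Random Downsampling}\label{downsample}

Let $X_k=z_kz_k^\top$, and let $s>0$ be an upper bound on $\norm{\Sigma}$. We first define the quantity that takes the place of a mixing time.

\begin{definition}[Quadratic Variation]
Given a finite sequence $E_1,E_2,\dots$ in a normed space and an interval $\cW$ of indices, let
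$$V(\cW)=\max\Big(\sum_l\Big\lVert\sum_{i\in \cW_l}E_i\Big\rVert^2\Big)^{1/2},$$
where the maximum is over all families of disjoint intervals $\cW_l\subset\cW$. We write $V$ when $\cW$ contains all the indices.
\end{definition}

For disjoint intervals $\cW_l\subset\cW$, the definition gives
\begin{align}\label{superadd}
\sum_l V(\cW_l)^2\le V(\cW)^2.
\end{align}

\begin{definition}[Fluctuation Level]
For a power of two $h\le n$, let $V_h$ be the quadratic variation of the block sums $\sum_{k\in((i-1)h,ih]}(X_k-\Sigma)$, $1\le i\le n/h$. The fluctuation level of the stream is
$$\eps=\min_h\frac{V_h+sh}{n}.$$
\end{definition}

This is a function of the observed sequence and of $\Sigma$. For a stationary series it is controlled by the error of the sample covariance alone.

\begin{lemma}\label{stationary}
Let $\{z_k\}$ be stationary with $\E X_k=\Sigma$. Let $p\in[1,2]$ and $\delta_p(k)=(\E\norm{\hat\Sigma_k-\Sigma}^p)^{1/p}$. For every power of two $h\le n$,
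$$(\E\eps^p)^{1/p}\le C\log n\cdot\max_{h\le k\le n}\Big(\frac kn\Big)^{1-1/p}\delta_p(k)+\frac{sh}{n}.$$
\end{lemma}

The proof is in Appendix \ref{stationary-proof}. If $\delta_2(k)\le\sigma k^{-\alpha}$ for $k\ge h$ and some $\alpha\le1/2$, then for $p=2$ the maximum is at most $\sigma n^{-\alpha}$, which is the batch rate.

\begin{example}[Vector autoregression]\label{var}
Consider a stationary Gaussian VAR model whose coefficient matrix has norm $\rho<1$ and whose innovations have covariance at most $I$. Take $s=(1-\rho)^{-2}$. The Hanson--Wright inequality and a net of the sphere give the standard bound $\delta_2(k)\le Cs(\sqrt{m/k}+m/k)$. For $n\ge2m$, choosing $h\in[m,2m)$ shows that $\eps$ is of order at most $s\sqrt{m/n}\,\log n$.
\end{example}

\begin{example}[Long memory]
Suppose $|\E\Tr[(X_0-\Sigma)(X_k-\Sigma)]|\le\sigma^2(1+|k|)^{-2\alpha}$ with $0<\alpha<1/2$. Expanding the squared Frobenius norm gives $\delta_2(k)=O(\sigma k^{-\alpha})$. Such a series need not be Markov or strongly mixing.
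\end{example}

\begin{example}[Heavy tails]
If $\delta_p(k)\le\sigma k^{1/p-1}$ for some $p\in(1,2)$, as for independent samples with finite moments of order $2p$, then $\eps$ is of order at most $\sigma n^{1/p-1}\log n+s/n$.
\end{example}

We now select $K=2^J$ out of $2K$ consecutive blocks, where $J\ge1$. Arrange the iterations $1,\dots,K$ as the leaves of a binary tree. A node of height $j$ is a dyadic interval $\cI$ of $2^j$ iterations.

\begin{definition}[Multiscale Schedule]\label{schedule}
Let $g_j=\lceil2^j/J\rceil$, $\ell_0=1$ and $\ell_j=2\ell_{j-1}+g_j-1$. Each node $\cI$ of height $j$ receives a window $\cW_\cI$ of $\ell_j$ blocks, starting with $(0,\ell_J]$ at the root. A node of height $j\ge1$ with window $(a,a+\ell_j]$ draws an independent uniform offset $\xi_\cI\in\{0,\dots,g_j-1\}$. Its children receive the windows
$$(a+\xi_\cI,\ a+\xi_\cI+\ell_{j-1}]\quad\text{and}\quad(a+\xi_\cI+\ell_{j-1},\ a+\xi_\cI+2\ell_{j-1}].$$
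The window of leaf $t$ is a single block, denoted by $i_t$.
\end{definition}

By induction $\ell_j\le2^j(1+j/J)$, so $1\le i_1<\dots<i_K\le2K$. The schedule can be generated on the fly by storing the offsets along the current path. The next lemma shows that the selected terms of any fixed sequence cancel like independent centered variables, whatever weights are put on them.

\begin{lemma}\label{cancel}
Fix $E_1,\dots,E_{2K}$ in a normed space, and fix a node $\cI$. Condition on all offsets outside the subtree rooted at $\cI$. For $t\in\cI$, let $\Lambda_t$ be a linear map into $\RR^{d_1\times d_2}$ of norm at most one, determined by those offsets. Then, with $d=d_1+d_2$ and conditional probability at least $1-\nu$,
$$\Big\lVert\sum_{t\in\cI}\Lambda_t(E_{i_t})\Big\rVert\le6J^{3/2}\sqrt{\log(d/\nu)}\;V(\cW_\cI).$$
\end{lemma}

The proof is in Appendix \ref{cancel-proof}. To see why the schedule must be random, fix any deterministic one. Put $E_{i_t}=(-1)^t\delta$ on the selected blocks and zero elsewhere, so that $V=\delta\sqrt K$. Consider the scalar recurrence $w_t=2E_{i_t}w_{t-1}-w_{t-2}$, which is bounded when $\delta=0$. Its two-step transfer matrix has determinant $1$ and trace $-2-4\delta^2$, and hence spectral radius at least $1+2\delta$. For $\delta=K^{-3/4}$ we have $V\to0$, yet the $K$-step transfer matrix has norm at least $\exp(cK^{1/4})$.

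\section{Downsampled Chebyshev Algorithm}

Let $A=\Sigma/(2s)$, so that $\norm{A}\le1/2$. Let $\hat f_k$ be the Chebyshev coefficients of $x\mapsto f(2sx)$:
$$\hat f_0=\frac1\pi\int_0^\pi f(2s\cos u)\,du,\qquad\hat f_k=\frac2\pi\int_0^\pi f(2s\cos u)\cos(ku)\,du\quad(k\ge1).$$
With $\theta(x)=\min\{1,\max\{0,2-2x\}\}$ and $\theta_{j,k}=\theta(k/2^j)-\theta(k/2^{j-1})$, define
$$p_j=\sum_{k\ge0}\theta(k/2^j)\hat f_k\sT_k,\qquad q_j=p_j-p_{j-1}=\sum_{k\ge1}\theta_{j,k}\hat f_k\sT_k.$$
Thus $p_0=\hat f_0$, and $q_j$ has degree less than $2^j$. Algorithm \ref{alg} estimates each $q_j(A)v$ on its own segment of the stream.

\begin{algorithm}[h]
\caption{Downsampled Chebyshev Algorithm}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} stream of length $n$, function $f$, vector $v$, bound $s$.
\STATE Let $n_0$ be the largest power of two not exceeding $n/\log_2n$. Set $N\gets\log_2n_0-1$ and $y\gets\hat f_0v$.
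\FOR{$j=1,\dots,N$}
\STATE Set $K\gets2^j$. Divide the next $n_0$ samples into $2K$ blocks of size $h_j=n_0/(2K)$.
\STATE Set $w_{-1}\gets0$, $w_0\gets v$ and $y_j\gets0$.
\FOR{$t=1,\dots,K$}
\STATE Skip to block $i_t$ of a fresh multiscale schedule for this segment. Let $A_t$ be the average of $X_k/(2s)$ over that block.
\STATE $w_t\gets\beta_tA_tw_{t-1}-w_{t-2}$, where $\beta_1=1$ and $\beta_t=2$ for $t\ge2$.
\STATE $y_j\gets y_j+\theta_{j,t}\hat f_tw_t$.
\ENDFOR
\STATE Project $y_j$ onto the centered ball of radius $\norm{q_j}_\infty\norm{v}$, and add it to $y$.
\ENDFOR
\STATE {\bfseries Output:} $y$
\end{algorithmic}
\end{algorithm}

The matrix $A_t$ is never formed, since $A_tw$ is accumulated from the vectors $z_k(z_k^\top w)$. The algorithm uses $O(m+\log n)$ words and $O(nm)$ operations in exact arithmetic. We do not count the evaluation of the scalars $\hat f_k$ and $\norm{q_j}_\infty$, which do not involve the data.

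The projection limits the contribution of levels whose degree is too high for the data, so no tuning is required. When a bound $\bar\eps\ge\eps$ is known, we may instead omit the projection and stop after level
\begin{align}\label{jstar}
j^*=\max\Big(\{0\}\cup\Big\{j\ge1:\ 2^j\le\frac{c_0s}{L^4\bar\eps}\Big\}\Big),
\end{align}
where $c_0$ is a small absolute constant. We call this the \emph{linear variant}. It returns $\hat Fv$ for a random matrix $\hat F$ that does not depend on $v$.

\section{Theory}\label{theory}

Our results on Algorithm \ref{alg} use only the following assumption.

\begin{assumption}\label{assump}
The symmetric matrices $X_1,\dots,X_n$ and $\Sigma$ are fixed before the offsets are drawn, and $\norm{\Sigma}\le s$. The function $f:\RR\to\RR$ is continuous.
\end{assumption}

Random data are covered by conditioning on them. A function given only on a closed interval containing the spectrum is extended by constants, which does not change $\omega_f$.

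\subsection{Tracking the Noise-Free Recursion}

We begin with a general result. Fix $E_1,\dots,E_{2K}$ in a normed space, and fix $x_0\in\RR^{d_1\times d_2}$. Consider
\begin{align}\label{recursion}
x_t=\phi_t(x_{t-1})+B_t(x_{t-1})E_{i_t},\qquad t=1,\dots,K,
\end{align}
where each $B_t(x)$ is a linear map into $\RR^{d_1\times d_2}$. The noise-free flow is $\phi_{a,b}=\phi_b\circ\dots\circ\phi_{a+1}$, with $\phi_{a,a}$ the identity.

\begin{theorem}\label{track}
Let $\Gamma\ge1$. Suppose that all the derivatives $x\mapsto\phi'_{a,b}(x)$ and all the maps $x\mapsto B_t(x)$ are bounded by $\Gamma$ and $\Gamma$-Lipschitz. Let
$$\kappa=6J^{3/2}\sqrt{\log\big(4K^2(d_1+d_2)/\nu\big)}.$$
If $3\Gamma^4J\kappa V\le1$, then with probability at least $1-\nu$ over the schedule,
$$\max_{t\le K}\norm{x_t-\phi_{0,t}(x_0)}\le2\Gamma^2\kappa V.$$
\end{theorem}

\begin{proof}[Proof Sketch]
The error is a weighted sum of the $E_{i_t}$, but the weights depend on the iterates. We restart the noise-free flow at the beginning of every node and telescope along the tree. Each correction is then a sum over a right child, whose weights are fixed by the past and are as small as the error made on its left sibling. Lemma \ref{cancel} applies to it. By \eqref{superadd}, the corrections at each height add up to $O(\kappa^2V^2)$. Appendix \ref{track-proof} contains the full proof.
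\end{proof}

For independent centered errors, a martingale argument gives a deviation of order $(\sum_t\E\norm{E_t}^2)^{1/2}$. Theorem \ref{track} gives the same type of bound for every sequence, with $V$ in place of this sum.

\subsection{Every Matrix Function in One Pass}

\begin{theorem}\label{main}
Under Assumption \ref{assump}, each of the following holds with probability at least $1-\nu$.
\begin{enumerate}
\item[(i)] The output of Algorithm \ref{alg} satisfies $\norm{y-f(\Sigma)v}\le CL^5\omega_f(\eps)\norm{v}$.
\item[(ii)] Given $\bar\eps\ge\eps$, the linear variant satisfies $\norm{\hat F-f(\Sigma)}\le CL^5\omega_f(\bar\eps)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{main-proof}. We spell out three cases for a unit vector $v$.

\noindent{\bf (a)}. Suppose no eigenvalue lies in $(\lambda,\lambda+\Delta)$, and let $f$ rise linearly from $0$ to $1$ across this interval. Then $f(\Sigma)$ is the projector onto the principal components above $\lambda$. The error is $CL^5\eps/\Delta$, which is the Davis--Kahan rate up to logarithms. The memory does not depend on how many components there are.

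\noindent{\bf (b)}. For $\Sigma\succeq0$, the vectors $(\Sigma+\mu I)^{-1}v$, $(\Sigma+\mu I)^{-1/2}v$ and $\Sigma^{1/2}v$ are obtained with errors $\eps/\mu^2$, $\eps/\mu^{3/2}$ and $\sqrt\eps$, each times $CL^5$.

\noindent{\bf (c)}. The $X_k$ need not have rank one or be positive. Taking them to be the symmetric dilations of $z_{k+1}z_k^\top$ lets us transform the singular values of the lag-one autocovariance.

The rate cannot be improved for any $f$. Let $\mathcal P(\sigma,\alpha)$ be the class of centered stationary series with $\norm{\Sigma}\le s$ and $\delta_2(k)\le\sigma k^{-\alpha}$ for all $k$.

\begin{corollary}\label{minimax}
Let $\alpha\in(0,1/2]$, $\sigma n^{-\alpha}\ge s/n$ and $\norm{v}=1$. Let $f$ be continuous on $[0,s]$ and extended by constants. For every series in $\mathcal P(\sigma,\alpha)$, with probability at least $0.9$, Algorithm \ref{alg} has error at most
$$C\log^6(mn)\,\omega_f(\sigma n^{-\alpha}).$$
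Conversely, every estimator based on $z_1,\dots,z_n$ has error at least $\omega_f(\sigma n^{-\alpha})/6$, with probability at least $3/7$, on some series in $\mathcal P(\sigma,\alpha)$.
\end{corollary}

The proof is in Appendix \ref{minimax-proof}. The algorithm is given neither $\sigma$ nor $\alpha$.

\subsection{Dimensionality Reduction}

Algorithm \ref{alg} needs $v$ in advance. Because Theorem \ref{main}(ii) is a bound in spectral norm, we can also build a map for vectors that arrive later.

\begin{corollary}\label{reduce}
Suppose Assumption \ref{assump} holds and $\bar\eps\ge\eps$ is given. Each of the following holds with probability at least $1-2\nu$.
\begin{enumerate}
\item[(i)] Let $\tau\in(0,1)$ and $q=\lceil C\tau^{-2}\log(M/\nu)\rceil$. Let $G\in\RR^{m\times q}$ have independent $N(0,1/q)$ entries. One pass with $O(mq+\log n)$ words computes $Y=\hat FG$. For any $M$ vectors $x$ chosen independently of $G$,
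$$\big|\norm{Y^\top x}-\norm{f(\Sigma)x}\big|\le\tau\norm{f(\Sigma)x}+CL^5\omega_f(\bar\eps)\norm{x}.$$
\item[(ii)] Suppose $f$ is $(1/\Delta)$-Lipschitz and $P=f(\Sigma)$ is a projector of rank $r\in(0,m)$. One pass with $O(mr+\log n)$ words computes $\hat U\in\RR^{m\times r}$ with orthonormal columns and $\norm{(I-P)\hat U}\le CL^6\bar\eps/\Delta$.
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{reduce-proof}. Part (i) preserves distances between principal component projections, or regularized Mahalanobis distances. For fixed $\tau$ its memory is nearly linear in $m$, even when $r$ is of order $m$. Part (ii) shows that the subspace estimation problem of \citet{cywz18} is a special case of \eqref{target}.

\subsection{The Whole Spectrum}

Choosing a threshold or a shrinkage rule usually requires a look at the spectrum. The vectors $w_t$ do not depend on $f$. If the linear variant records the scalars $v^\top w_t$ at every level, it can therefore evaluate $\mathcal L(f)=v^\top\hat Fv$ for any $f$ after the pass. This is a streaming form of the kernel polynomial method \citep{weisse06}, and it uses $O(m+\log n+s/\bar\eps)$ words.

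\begin{theorem}\label{spectrum}
Suppose Assumption \ref{assump} holds, $\bar\eps\ge\eps$ and $\norm{v}=1$. With probability at least $1-\nu$, simultaneously for all $1$-Lipschitz $f$,
$$|\mathcal L(f)-v^\top f(\Sigma)v|\le CL^5\bar\eps.$$
Now let $v$ be uniform on the sphere. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ in $[-s,s]$ minimize $\sup_f|\mathcal L(f)-\frac1m\sum_if(\hat\lambda_i)|$, where the supremum is over $1$-Lipschitz $f$. With probability at least $1-2\nu$, the eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ of $\Sigma$ satisfy
$$\frac1m\sum_{i=1}^m|\hat\lambda_i-\lambda_i|\le CL^5\bar\eps+C\norm{\Sigma}\sqrt{L/m}.$$
\end{theorem}

The proof is in Appendix \ref{spectrum-proof}. The minimization does not touch the data, and we do not analyze its cost. At the rate of Example \ref{var}, the first term dominates when $n\le m^2$.

\subsection{Extension to Stochastic Gradient Methods}

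Theorem \ref{track} is not limited to linear recursions. Let $\Phi$ be a possibly nonconvex objective, $\Phi_i$ the average loss on block $i$, and $\eta$ a step size. Take $E_i=\eta(\nabla\Phi-\nabla\Phi_i)$ in the space of bounded Lipschitz vector fields. With $\phi_t(x)=x-\eta\nabla\Phi(x)$ and $B_t(x)E=E(x)$, recursion \eqref{recursion} is downsampled SGD.

Suppose $\Phi$ has bounded second and third derivatives and $\eta K\le T$. Then $\Gamma$ depends only on $T$ and these bounds. If the gradient errors have quadratic variation $O(\sqrt K)$, then $V=O(\sqrt{\eta T})$. For small $\eta$, SGD therefore stays within $\sqrt\eta$ of gradient descent, up to constants and logarithms. This is the scale of the diffusion approximation of \citet{cywz18}, obtained here at a finite step size and without ergodicity. The bound does not describe the escape from saddle points, where $\Gamma$ grows exponentially in $T$.

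\section{Discussions}

Downsampling is usually justified by the process forgetting its past during the skipped samples. Our schedule works for a different reason. It makes the position of each iteration in the stream uncertain at every scale, so the data cannot stay in phase with the algorithm. The only thing asked of the data is that block averages are accurate, which the batch estimator needs as well.

We leave the following questions open:

\noindent$\bullet$ For periodic series the sample covariance can converge faster than $n^{-1/2}$. Theorem \ref{main} still holds, but $\eps$ may then exceed the batch error. We do not know whether linear memory can match the batch error for every $f$ in that regime.

\noindent$\bullet$ We have not optimized the logarithms or constants, and we have not tested the algorithm numerically or analyzed it in finite precision.

\noindent$\bullet$ Our bounds match the batch rate but do not identify a limit distribution, which would be needed for confidence sets.

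\appendix
\section{Detailed Proofs in Section \ref{downsample}}

\subsection{Proof of Lemma \ref{stationary}}\label{stationary-proof}
\begin{proof}
For a power of two $k\in[h,n]$, let $S_{k,i}$ be the sum of $X_l-\Sigma$ over $l\in((i-1)k,ik]$, where $i\le n/k$. An interval whose endpoints are multiples of $h$ is a disjoint union of such dyadic intervals, with at most two of each length. Disjoint intervals use different pieces. Minkowski's inequality therefore gives
$$V_h\le\sqrt2\sum_k\Big(\sum_i\norm{S_{k,i}}^2\Big)^{1/2}\le\sqrt2\sum_k\Big(\sum_i\norm{S_{k,i}}^p\Big)^{1/p}.$$
By stationarity, the term indexed by $k$ has $L^p$ norm at most $(n/k)^{1/p}k\,\delta_p(k)$. There are at most $1+\log_2n$ terms, and $\eps\le(V_h+sh)/n$.
\end{proof}

\subsection{Proof of Lemma \ref{cancel}}\label{cancel-proof}
\begin{proof}
Call the given node $\cI_0$. The conditioning fixes $\cW_{\cI_0}$ and the maps $\Lambda_t$. For a node $\cI$ in its subtree, let
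$$M_\cI=\E\Big[\sum_{t\in\cI}\Lambda_t(E_{i_t})\ \Big|\ \cW_\cI\Big].$$
We claim that
\begin{align}\label{bias}
\norm{M_\cI}\le J\,V(\cW_\cI).
\end{align}
This is clear for a leaf. Suppose $\cI$ has height $j\ge1$ and window $(a,a+\ell_j]$. For $t\in\cI$ we have $i_t=a+\xi_\cI+b_t$, where $b_t\in[1,2\ell_{j-1}]$ depends only on the offsets of strict descendants of $\cI$. Given $b_t$, the mean of $E_{i_t}$ over $\xi_\cI$ is the average of $g_j$ consecutive terms inside $\cW_\cI$. Its norm is at most $V(\cW_\cI)/g_j$. Summing over the $2^j\le Jg_j$ leaves proves \eqref{bias}.

Reveal the offsets in the subtree one at a time, parents before children. If $\cI$ has children $\cI'$ and $\cI''$, then $H_\cI=M_{\cI'}+M_{\cI''}-M_\cI$ is known once $\xi_\cI$ is revealed, and it has conditional mean zero just before. By \eqref{bias},
$$\norm{H_\cI}\le a_\cI:=3J\,V(\cW_\cI),$$
and $a_\cI$ is known before $\xi_\cI$ is revealed. Windows of equal height are disjoint, so \eqref{superadd} gives $\sum_\cI a_\cI^2\le\varsigma^2:=9J^3V(\cW_{\cI_0})^2$ for every outcome. Telescoping over the internal nodes,
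$$\sum_{t\in\cI_0}\Lambda_t(E_{i_t})=M_{\cI_0}+\sum_\cI H_\cI.$$

We bound the martingale by the method of \citet{aw02}. Let $\tilde H_\cI$ be the $d\times d$ symmetric dilation of $H_\cI$, and let $\lambda>0$. Convexity of the exponential on $[-a_\cI,a_\cI]$ shows that the conditional mean of $e^{\lambda\tilde H_\cI}$ is at most $\cosh(\lambda a_\cI)I\preceq e^{\lambda^2a_\cI^2/2}I$. By the Golden--Thompson inequality $\Tr e^{S+S'}\le\Tr(e^Se^{S'})$, the process
$$\exp\Big(-\frac{\lambda^2}2\sum a_\cI^2\Big)\Tr\exp\Big(\lambda\sum\tilde H_\cI\Big),$$
with sums over the revealed nodes, is a supermartingale starting at $d$. Markov's inequality with the optimal $\lambda$ gives $\norm{\sum_\cI H_\cI}\le\varsigma\sqrt{2\log(d/\nu)}$ with probability at least $1-\nu$. Add \eqref{bias} for $\cI_0$, and use $1+3\sqrt2\le6$ and $\log(d/\nu)\ge1$.
\end{proof}

\section{Detailed Proofs in Section \ref{theory}}

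\subsection{Proof of Theorem \ref{track}}\label{track-proof}
\begin{proof}
For $t\le b$, define the linear map $\Lambda_{t,b}(x)=\phi'_{t,b}(\phi_t(x))B_t(x)$. For $t>b$, set $\Lambda_{t,b}=0$. As a function of $x$, it is bounded by $\Gamma^2$ and is $2\Gamma^3$-Lipschitz. For a node $\cI=(a,a']$, write
$$x^\cI_t=\phi_{a,t}(x_a),\qquad e_\cI=\max_{b\in\cI}\norm{x_b-x_b^\cI},\qquad V_\cI=V(\cW_\cI).$$
For $b\in\cI$, the difference $x_b-x^\cI_b$ is the sum over $t\in(a,b]$ of $\phi_{t,b}(x_t)-\phi_{t,b}(\phi_t(x_{t-1}))$. Taylor's theorem and $\sum_{t\in\cI}\norm{E_{i_t}}^2\le V_\cI^2$ give
\begin{align}\label{taylor}
\Big\lVert x_b-x_b^\cI-\sum_{t\in\cI}\Lambda_{t,b}(x_{t-1})E_{i_t}\Big\rVert\le\Gamma^3V_\cI^2.
\end{align}

For a right child $\cR$, let $\cR^-$ be its left sibling. A left child has the same restarted trajectory as its parent, and the leaf $t$ has $x^{\{t\}}_{t-1}=x_{t-1}$. Telescoping along the path from $\cI$ to each of its leaves yields
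\begin{align}\label{telescope}
\sum_{t\in\cI}\Lambda_{t,b}(x_{t-1})E_{i_t}=\underbrace{\sum_{t\in\cI}\Lambda_{t,b}(x^\cI_{t-1})E_{i_t}}_{S_{\cI,b}}+\sum_{\cR\subsetneq\cI}\underbrace{\sum_{t\in\cR}\big[\Lambda_{t,b}(x^{\cR}_{t-1})-\Lambda_{t,b}(x^{\cR^-}_{t-1})\big]E_{i_t}}_{S'_{\cR,b}},
\end{align}
where $\cR$ ranges over right children.

Iterates before a node do not depend on the offsets in its subtree. The maps in $S_{\cI,b}$ are therefore determined by offsets outside the subtree of $\cI$. Likewise, the maps in $S'_{\cR,b}$ and the number $e_{\cR^-}$ are determined by offsets outside the subtree of $\cR$. The flow is $\Gamma$-Lipschitz, so $\norm{x^\cR_{t-1}-x^{\cR^-}_{t-1}}\le\Gamma e_{\cR^-}$ for $t\in\cR$. We apply Lemma \ref{cancel}, after rescaling, to each of these at most $4K^2$ sums. With probability at least $1-\nu$, for all $\cI$, $\cR$ and $b$,
\begin{align}\label{events}
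\norm{S_{\cI,b}}\le\Gamma^2\kappa V_\cI,\qquad\norm{S'_{\cR,b}}\le2\Gamma^4\kappa V_\cR\,e_{\cR^-}.
\end{align}

On this event we prove $e_\cI\le2\Gamma^2\kappa V_\cI$ by induction on the height. By \eqref{superadd} at each height, $\sum_{\cR\subsetneq\cI}V_\cR V_{\cR^-}\le JV_\cI^2/2$. This sum is empty for a leaf. Combining \eqref{taylor}--\eqref{events} with the induction hypothesis,
$$e_\cI\le\Gamma^2\kappa V_\cI+2\Gamma^6J\kappa^2V_\cI^2+\Gamma^3V_\cI^2\le\Gamma^2\kappa V_\cI\,(1+3\Gamma^4J\kappa V)\le2\Gamma^2\kappa V_\cI.$$
The case of the root is the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{main-proof}

Fix a level $j$ of Algorithm \ref{alg}, so that $J=j$ and $K=2^j$. Let $E_i$ be the average of $(X_k-\Sigma)/(2s)$ over its $i$-th block. Then $A_t=A+E_{i_t}$ and $w_t=W_tv$, where
$$W_{-1}=0,\qquad W_0=I,\qquad W_t=\beta_tA_tW_{t-1}-W_{t-2}.$$
The errors $D_t=W_t-\sT_t(A)$ satisfy $D_t=2AD_{t-1}-D_{t-2}+\beta_tE_{i_t}W_{t-1}$ for $t\ge1$, with $D_0=0$ and $D_{-1}:=0$. Hence
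\begin{align}\label{duhamel}
D_k=\sum_{t=1}^k\beta_t\sU_{k-t}(A)E_{i_t}W_{t-1}.
\end{align}
Every eigenvalue of $A$ equals $\cos\varphi$ for some $\varphi\in[\pi/3,2\pi/3]$. In particular $\norm{\sU_k(A)}\le2/\sqrt3$. We need the following estimate.

\begin{lemma}\label{readout}
If $c_0$ in \eqref{jstar} is small enough, then $j^*\le N$, and the following holds for each $1\le j\le j^*$. Let $Q_1,\dots,Q_K\in\RR^{d'\times m}$ be fixed, with $d'\le m+n$ and $\norm{Q_t}\le\bar Q$. With probability at least $1-\nu/N$,
$$\Big\lVert\sum_{t=1}^KQ_tE_{i_t}W_{t-1}\Big\rVert\le C\bar Q\,L^3\,\frac{2^j\bar\eps}{s}.$$
\end{lemma}

\begin{proof}
We have $n_0\ge n/(3L)$. Since $\bar\eps\ge s/n$, any $j$ in the second set of \eqref{jstar} has $2^j\le c_0n/L^4\le n_0/2$. Thus $j^*\le N$.

Let $h$ attain the minimum defining $\eps$, so that $h\le n\bar\eps/s$ and $V_h\le n\bar\eps$. For $1\le j\le j^*$,
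$$h_j\ge\frac{n}{6L2^j}\ge\frac{nL^3\bar\eps}{6c_0s}\ge h.$$
Both $h_j$ and $h$ are powers of two, so all block endpoints at level $j$ are multiples of $h$. The quadratic variation of $E_1,\dots,E_{2K}$ therefore satisfies
\begin{align}\label{levelV}
V\le\frac{V_h}{2sh_j}\le3L\,\frac{2^j\bar\eps}{s}.
\end{align}

We may assume $\bar Q=1$. Let $\Pi(Z)=Z/\max\{1,\norm{Z}\}$, which is $2$-Lipschitz. Consider states $x\in\RR^{(2m+d')\times m}$ with three stacked blocks $x^{(1)},x^{(2)},x^{(3)}$. Set $x_0=0$ and
$$\phi_t(x)=\begin{pmatrix}2Ax^{(1)}-x^{(2)}\\x^{(1)}\\x^{(3)}\end{pmatrix},\qquad B_t(x)E=\begin{pmatrix}\beta_tI\\0\\Q_t\end{pmatrix}E\,\big(\sT_{t-1}(A)+\Pi(x^{(1)})\big).$$
The flows are linear. They fix the third block, and act on the first two by a $2\times2$ block matrix whose entries are $0$ or $\pm\sU_k(A)$. The maps $B_t$ are bounded by $2\sqrt5$ and are $2\sqrt5$-Lipschitz. Theorem \ref{track} thus applies with $\Gamma=5$.

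With failure probability $\nu/N$ we have $\kappa\le CL^2$. By \eqref{jstar} and \eqref{levelV}, $J\kappa V\le Cc_0$, so the smallness condition holds for small $c_0$. We obtain $\max_t\norm{x_t}\le50\kappa V\le1$. On this event $\Pi$ acts as the identity at every step. By induction $x_t^{(1)}=D_t$, and so $x_K^{(3)}$ is the sum in the lemma. The bound follows from \eqref{levelV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Jackson's theorem states that a continuous $2\pi$-periodic function with modulus of continuity $\omega$ is within $C\omega(1/k)$ of a trigonometric polynomial of degree $k$. For $j\ge1$, $p_j(\cos u)$ is a de la Vall\'ee Poussin mean of $f(2s\cos u)$. This operator is twice one Fej\'er mean minus another, so it has norm at most $3$. It also fixes polynomials of degree at most $2^{j-1}$. Therefore
\begin{align}\label{jackson}
\norm{f(2s\,\cdot)-p_j}_\infty\le C\omega_f(s2^{-j}),\qquad\norm{q_j}_\infty\le C\omega_f(s2^{-j}).
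\end{align}
The first bound also holds for $j=0$, because $p_0$ is an average of values of $f$. For $j\ge j^*$ we have $s2^{-j}\le2L^4\bar\eps/c_0$, so both bounds in \eqref{jackson} are at most $CL^4\omega_f(\bar\eps)$.

Now let $1\le j\le j^*$. Write $c_k=\theta_{j,k}\hat f_k$ and $\hat F_j=\sum_{k=1}^Kc_kW_k$. By \eqref{duhamel},
$$\hat F_j-q_j(A)=\sum_{t=1}^KQ_tE_{i_t}W_{t-1},\qquad Q_t=\beta_t\sum_{k=t}^Kc_k\sU_{k-t}(A).$$
For $\varphi\in[\pi/3,2\pi/3]$ and $t\ge1$,
$$\Big|\sum_{k=t}^Kc_k\sU_{k-t}(\cos\varphi)\Big|\le\frac2{\sqrt3}\Big|\sum_{k=t}^Kc_ke^{\mathrm ik\varphi}\Big|=\frac2{\pi\sqrt3}\Big|\int_{-\pi}^\pi q_j(\cos u)\sum_{k=t}^Ke^{\mathrm ik(\varphi-u)}du\Big|.$$
The inner sum has modulus at most $\min\{K,1/|\sin((\varphi-u)/2)|\}$, whose integral is at most $Cj$. Hence $\norm{Q_t}\le CL\,\omega_f(s2^{-j})$. By Lemma \ref{readout} and a union bound, with probability at least $1-\nu$, for all $1\le j\le j^*$,
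\begin{align}\label{level}
\norm{\hat F_j-q_j(A)}\le CL^4\,\frac{2^j\bar\eps}{s}\,\omega_f(s2^{-j})\le CL^4\omega_f(\bar\eps).
\end{align}
The last step uses $s2^{-j}\ge\bar\eps$.

We have $\hat F=\hat f_0I+\sum_{j\le j^*}\hat F_j$ and $N\le2L$. Summing \eqref{level} and adding \eqref{jackson} at $j=j^*$ proves (ii).

For (i), take $\bar\eps=\eps$ in the analysis. The ball used at level $j$ contains $q_j(A)v$, so projecting onto it does not increase the error of a level $j\le j^*$. A level $j>j^*$ contributes a vector of norm at most $\norm{q_j}_\infty\norm{v}\le CL^4\omega_f(\eps)\norm{v}$, whatever the recurrence does. Summing over the levels and adding \eqref{jackson} at $j=j^*$ proves (i).
\end{proof}

\subsection{Proof of Corollary \ref{minimax}}\label{minimax-proof}
\begin{proof}
Lemma \ref{stationary} with $p=2$ and $h=1$, together with Markov's inequality, gives $\eps\le C\sigma n^{-\alpha}\log n$ with probability at least $0.95$. Theorem \ref{main}(i) with $\nu=0.05$ then gives the upper bound.

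For the lower bound, let $\delta=\sigma n^{-\alpha}/3$. Choose $x\le x'$ in $[0,s]$ with $x'-x\le\delta$ and $|f(x')-f(x)|=\omega_f(\delta)$. The first series is $z_k=\pm\sqrt x\,v$, with independent uniform signs. It has $\hat\Sigma_k=\Sigma=xvv^\top$.

For the second series, cut the integers into runs of length $n$ with a uniformly random phase. Mark each run independently with probability $1/8$. Use the same construction, with $x$ replaced by $x+8(x'-x)$ on marked runs. This series is stationary, with $\Sigma=x'vv^\top$. Given the phase, $v^\top\hat\Sigma_kv$ is a weighted average of independent variables with mean $x'$ and variance at most $7\delta^2$. The weights are at most $\min\{1,n/k\}$. Hence
$$\delta_2(k)^2\le7\delta^2\min\{1,n/k\}\le7\delta^2(n/k)^{2\alpha}\le\sigma^2k^{-2\alpha},$$
and both series lie in $\mathcal P(\sigma,\alpha)$.

The observations meet at most two runs. With probability at least $3/4$ these are unmarked, and the observations then have the law of the first series. Let $\varrho$ be the probability that the estimator has error at least $\omega_f(\delta)/2$ on the first series. By the triangle inequality, it has such an error on the second series with probability at least $\frac34(1-\varrho)$. One of these two probabilities is at least $3/7$. Finally, $\omega_f(\delta)\ge\omega_f(3\delta)/3$.
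\end{proof}

\subsection{Proof of Corollary \ref{reduce}}\label{reduce-proof}
\begin{proof}
(i) Run the linear variant on all columns of $G$ with the same offsets. Since $\hat F^\top x$ is independent of $G$, the variable $q\norm{Y^\top x}^2$ is $\norm{\hat F^\top x}^2$ times a $\chi^2_q$ variable. The $\chi^2$ tail bound and a union bound show that, with probability at least $1-\nu$, $\norm{Y^\top x}$ is within a factor $1\pm\tau$ of $\norm{\hat F^\top x}$ for all $M$ vectors. Now apply Theorem \ref{main}(ii).

(ii) We may assume that the claimed bound is less than $1$. Since $f$ takes both values $0$ and $1$ on $[-s,s]$, we have $\Delta\le2s$. Hence $1/n\le\bar\eps/s\le cL^{-6}$, where $c$ is as small as we wish.

Let $T=\lceil C_1L\rceil$ for a large constant $C_1$. Take $T$ consecutive segments whose common length is a power of two in $(n/(2T),n/T]$. This length exceeds both $16$ and the minimizing $h$, so each segment has fluctuation level at most $2T\bar\eps$. Apply Theorem \ref{main}(ii) to each with failure probability $\nu/T$. We get maps $F_1,\dots,F_T$ with
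$$\norm{F_l-P}\le\zeta:=CL^6\bar\eps/\Delta\le1/10.$$
Apply them in turn to a standard Gaussian $G\in\RR^{m\times r}$, and let $\hat U$ be an orthonormal basis for the range of the result.

Let $\mathcal C=\{x:\norm{(I-P)x}\le\norm{Px}\}$. For $x\in\mathcal C$,
\begin{align}\label{cone}
\norm{PF_lx}\ge0.85\norm{Px},\qquad\norm{(I-P)F_lx}\le\sqrt2\,\zeta\norm{Px}.
\end{align}
Thus $\mathcal C$ is invariant, and the $r$-th singular value of $\Psi=F_{T-1}\cdots F_1$ is at least $0.85^{T-1}$. If $F_lx\notin\mathcal C$, then $\norm{F_lx}\le\sqrt2\norm{(I-P)F_lx}\le0.15\norm{x}$. By invariance, $\Psi x\notin\mathcal C$ therefore implies $\norm{\Psi x}\le0.15^{T-1}\norm{x}$.

Let $R$ hold the top $r$ right singular vectors of $\Psi$. Then $R^\top G$ is a standard Gaussian $r\times r$ matrix. Each row of its inverse has norm distributed as $1/|N(0,1)|$, and $\E\norm{G}^2\le mr$. Hence $\norm{G}\norm{(R^\top G)^{-1}}\le e^{CL}$ with probability at least $1-\nu$. On this event, $\norm{\Psi x}\ge0.85^{T-1}e^{-CL}\norm{x}$ for every $x$ in the range of $G$. For large $C_1$, the range of $\Psi G$ thus has dimension $r$ and lies in $\mathcal C$. One more application of \eqref{cone} gives $\norm{(I-P)\hat U}\le2\zeta$.
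\end{proof}

\subsection{Proof of Theorem \ref{spectrum}}\label{spectrum-proof}
\begin{proof}
Let $f$ be $1$-Lipschitz and $g(u)=f(2s\cos u)$, so that $|g'|\le2s$ almost everywhere. Integration by parts gives $\hat f_k=-\frac2{\pi k}\int_0^\pi g'(u)\sin(ku)\,du$ for $k\ge1$. At a level $1\le j\le j^*$, with $K=2^j$, it follows that
\begin{align}\label{dual}
|v^\top(\hat F_j-q_j(A))v|\le\frac{4s}\pi\int_0^\pi|Z(u)|\,du,\qquad Z(u)=\sum_{k=1}^K\frac{\theta_{j,k}}k\sin(ku)\,v^\top D_kv.
\end{align}
The function $Z$ does not depend on $f$. By \eqref{duhamel},
$$Z(u)=\sum_{t=1}^Kv^\top R_{t,u}(A)E_{i_t}W_{t-1}v,\qquad R_{t,u}=\beta_t\sum_{k=t}^K\frac{\theta_{j,k}}k\sin(ku)\,\sU_{k-t}.$$

The sequence $\theta_{j,k}/k$ is supported on $K/4<k<K$, and its maximum and total variation are at most $C/K$. Let $u\in[0,\pi]$ and $\varphi\in[\pi/3,2\pi/3]$. Write the products of sines in $R_{t,u}(\cos\varphi)$ as cosines with frequencies $u-\varphi$ and $u+\varphi$ in $k$. Here $|u-\varphi|\le2\pi/3$ and $u+\varphi\in[\pi/3,5\pi/3]$. Summation by parts, together with the trivial bound, gives
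$$|R_{t,u}(\cos\varphi)|\le\chi(u-\varphi):=\frac C{1+K|u-\varphi|},\qquad\int_0^\pi\chi(u-\varphi)\,du\le\gamma:=\frac{CL}K.$$

Let $A$ have orthonormal eigenvectors $r_i$ with eigenvalues $\cos\varphi_i$. For $w\in\RR^m$, put $\psi_w(u)=\sum_i\chi(u-\varphi_i)(r_i^\top w)^2$. Then $\psi_v>0$ and $\int_0^\pi\psi_w\le\gamma\norm{w}^2$. The Cauchy--Schwarz inequality gives
$$|v^\top R_{t,u}(A)w|^2\le\psi_v(u)\psi_w(u).$$
Let $\mathcal H$ be the span of $\sin u,\dots,\sin Ku$, with the norm of $L^2([0,\pi],du/\psi_v(u))$. The map $Q_t$ sending $w$ to the function $u\mapsto v^\top R_{t,u}(A)w$ takes $\RR^m$ into $\mathcal H$, with norm at most $\sqrt\gamma$. Identify $\mathcal H$ isometrically with $\RR^K$ and apply Lemma \ref{readout}. With probability at least $1-\nu/N$,
$$\int_0^\pi|Z|\le\Big(\int_0^\pi\psi_v\Big)^{1/2}\norm{Z}_{\mathcal H}\le C\gamma L^3\frac{K\bar\eps}s\le\frac{CL^4\bar\eps}s.$$
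Summing \eqref{dual} over the levels and adding \eqref{jackson} at $j=j^*$ proves the first claim.

For the second claim, let $P_x$ be the spectral projector of $\Sigma$ on $(-\infty,x]$. By Kantorovich duality on the line,
$$\Omega(v):=\sup_f\Big|v^\top f(\Sigma)v-\frac1m\Tr f(\Sigma)\Big|=\int_{-\norm{\Sigma}}^{\norm{\Sigma}}\Big|v^\top P_xv-\frac1m\Tr P_x\Big|\,dx,$$
where the supremum is over $1$-Lipschitz $f$. For uniform $v$, the variable $v^\top P_xv$ is constant or Beta distributed, with mean $\Tr P_x/m$ and variance at most $1/(2m)$. Hence $\E\,\Omega(v)\le2\norm{\Sigma}/\sqrt m$. Normalizing $f(0)=0$ shows that $\Omega$ is $2\norm{\Sigma}$-Lipschitz on the sphere. L\'evy's concentration inequality then gives $\Omega(v)\le C\norm{\Sigma}\sqrt{L/m}$ with probability at least $1-\nu$.

The true eigenvalues therefore achieve a value at most $CL^5\bar\eps+\Omega(v)$ in the minimization, and so do the $\hat\lambda_i$. By the triangle inequality, the empirical measures of the two lists are within twice this value in the $1$-Wasserstein distance. That distance equals $\frac1m\sum_i|\hat\lambda_i-\lambda_i|$.
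\end{proof}

\end{document}
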